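# Global Convergence of a Restarted Riemannian Augmented Lagrangian Method under a Second-Order Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible limit points of the Riemannian safeguarded augmented Lagrangian method are known to be Karush–Kuhn–Tucker (KKT) points under constant rank conditions imposed only on the manifold. If the subproblems are only required to be approximately stationary, every constraint qualification with this property implies Abadie's condition. We go beyond this limit by using the negative curvature of the quadratic infeasibility measure $\Phi$. The new condition asks that $\Phi^{3/4}$ be negligible compared with the gradient norm of $\Phi$ plus its negative curvature. For twice continuously differentiable data and an objective bounded below on the manifold, we implement the subproblem step by finitely many local restarts, and we prove that every feasible limit point satisfying the new condition is a KKT point. The condition is strictly weaker than the local error bound, it implies neither Abadie's nor Guignard's condition, and its exponent is sharp. It holds for complementarity, switching, and vanishing constraints under their usual linear independence conditions, although the algorithm makes no use of their structure. We also characterize the constraint systems for which a lower bound on the curvature of the subproblems guarantees bounded multipliers.

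**Key words.** safeguarded augmented Lagrangian method, constraint qualifications, negative curvature, Łojasiewicz inequality, embedded submanifold

**MSC codes.** 65K05, 90C30, 90C33, 90C46

## 1. Introduction

This paper strengthens the global convergence theory of Andreani, Couto, Ferreira, Haeser, and Prudente [5] for an augmented Lagrangian method on embedded submanifolds. Our aim is to reach KKT points, by local computations only, even where the linearized constraints do not describe the tangent cone of the feasible set. The problem is

$$\underset{q\in\mathbb R^n}{\text{Minimize}}\ f(q)\qquad\text{subject to}\quad h(q)=0,\ \ H(q)=0,\ \ G(q)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, $H:\mathbb R^n\to\mathbb R^s$, and $G:\mathbb R^n\to\mathbb R^m$. As in [2, 5], the lower-level set $\mathbb M:=\{q\in\mathbb R^n\mid h(q)=0\}$ is kept in the subproblems, and only $c:=(H,G)$ is penalized. Write $\Pi(\lambda,\mu):=(\lambda,[\mu]_+)$ for $(\lambda,\mu)\in\mathbb R^s\times\mathbb R^m$. Each outer iteration approximately minimizes on $\mathbb M$ the partial Powell–Hestenes–Rockafellar function

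$$\mathbb L_\rho(q,\bar y):=f(q)+\frac\rho2\Big\|\Pi\Big(c(q)+\frac{\bar y}{\rho}\Big)\Big\|^2, \tag{1.2}$$

where $\rho>0$ is a penalty parameter and $\bar y$ is a safeguarded multiplier. Infeasibility is measured by

$$r(q):=\Pi(c(q)),\qquad v(q):=\|r(q)\|,\qquad \Phi(q):=\tfrac12v(q)^2. \tag{1.3}$$

The strength of a convergence theorem for this method depends on the constraint qualification it requires. Building on [4, 23], the main theorem of [5] shows that a feasible limit point is a KKT point under the relaxed constant positive linear dependence condition or the constant rank of the subspace component, both imposed only on $\mathbb M$ (lower-RCPLD and lower-CRSC). Under lower quasinormality (lower-QN), the multipliers are also bounded.

The Euclidean theory has gone further. Multipliers are bounded under relaxed quasinormality [10]. Andreani, Haeser, Prado, and Secchin [9] showed that, for locally Lipschitz constraint gradients, this condition is equivalent to the local error bound and to a Polyak–Łojasiewicz (PL) inequality for $\Phi$, and that no weaker condition guarantees bounded multipliers. Kanzow and Krüger [19] extended the sufficiency of the PL inequality to composite objectives. The weakest condition under which all feasible limits are KKT points was identified in [7]. Second-order versions of the method are studied in [3, 6, 8], where the goal is a second-order necessary condition at the limit.

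Every condition that guarantees KKT limits for the first-order method implies Abadie's condition (Proposition 2.1). This excludes constraints as simple as $x_1x_2=0$ at the origin. For complementarity constraints under their usual linear independence condition, the first-order method is only guaranteed to reach C-stationary points [17], and the second-order method M-stationary points [11]. Birgin and Martínez [13] recently obtained strong stationarity, but by means of swaps designed for that structure.

To treat general constraints, we introduce the *lower second-order Łojasiewicz condition* (lower-SOL). Informally, it requires

$$\Phi(q)^{3/4}=o\big(\|\operatorname{grad}\Phi(q)\|+\text{negative curvature of }\Phi\text{ at }q\big)\qquad\text{as }q\to p\text{ in }\mathbb M .$$

Assuming that the data are twice continuously differentiable, we prove the following.

1. If $f$ is bounded below on $\mathbb M$, the subproblem step of [5] can be carried out with finitely many local restarts so that every feasible limit point satisfying lower-SOL is a KKT point (Theorem 4.1). This is the main result.
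2. Lower-SOL follows from each constraint qualification of [5] and from the error bound (Theorem 3.1). It implies neither Abadie's nor Guignard's condition (Examples 1 and 2).
3. The main result fails if $o$ is replaced by $O$, or if the restarts are replaced by a second-order stopping test (Examples 3 and 4).
4. Without restarts, the analogous bound with exponent $1/2$ and $O$ is necessary and sufficient for bounded multipliers in all runs whose subproblem curvature is bounded below (Theorem 4.2).
5. Lower-SOL holds for complementarity, switching, and vanishing constraints under their linear independence conditions (Theorem 5.3). At nondegenerate singularities of corank one, it holds whenever Guignard's condition does (Theorem 5.2).

Every run of the restarted method is a run of the method of [5], so all earlier guarantees remain valid for it.

Several ingredients come from earlier work. The generalized Hessian with nearly active constraints follows [3]. The alternative between a large gradient and negative curvature is the strict saddle idea of [15]. A linearized step followed by recovery of feasibility recalls inexact restoration [20]. Our acceptance test has the same form as the test for swaps in [13]. To our knowledge, lower-SOL and the estimate behind the main result (Lemma 4.2) are new.

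Subsection 1.1 fixes the notation, and section 2 recalls the algorithm and its known theory. Section 3 introduces the new conditions and compares them with earlier ones. Section 4 proves the convergence results. Section 5 verifies the conditions for three classes of degenerate constraints, and section 6 concludes.

### 1.1. Notation, terminology, and basic results

Norms and distances are Euclidean unless indicated otherwise. We assume throughout that

- **(H1)** the gradients of the components of $h$ are linearly independent at every point of $\mathbb M$;
- **(H2)** $f$, $h$, $H$, and $G$ are twice continuously differentiable.

Thus $\mathbb M$ is a closed embedded submanifold. The orthogonal projector onto $T_q\mathbb M$ is $\operatorname{Proj}_q$, and primes denote Euclidean derivatives. Given a $C^2$ function $\varphi$ and $q\in\mathbb M$, there is a unique $\eta\in\mathbb R^l$ with

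$$\operatorname{grad}\varphi(q):=\operatorname{Proj}_q\varphi'(q)=(\varphi-\eta^\top h)'(q).$$

The Riemannian Hessian is the quadratic form $\operatorname{Hess}\varphi(q)[\xi]:=\xi^\top(\varphi-\eta^\top h)''(q)\xi$ on $T_q\mathbb M$; see [14]. We write $Dc(q)\xi:=(\langle\operatorname{grad}c_i(q),\xi\rangle)_i$. For a quadratic form $A$, let $\operatorname{neg}A$ be the least $\theta\ge0$ such that $A[\xi]\ge-\theta\|\xi\|^2$ for all $\xi$.

We fix maps $R_q:T_q\mathbb M\to\mathbb M$ such that, as $\xi\to0$ and uniformly for $q$ in compact sets,

$$R_q(\xi)=q+\xi+O(\|\xi\|^2),\qquad \operatorname{Proj}_q\big(R_q(\xi)-q-\xi\big)=o(\|\xi\|^2). \tag{1.4}$$

For example, $R_q(\xi)$ may be a point of $\mathbb M$ nearest to $q+\xi$ (compare [1]), since $R_q(\xi)-q-\xi$ is then $O(\|\xi\|^2)$ and normal to $\mathbb M$ at $R_q(\xi)$. Taylor's formula for $\varphi-\eta^\top h$ gives, with the same uniformity,

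$$\varphi(R_q(\xi))=\varphi(q)+\langle\operatorname{grad}\varphi(q),\xi\rangle+\tfrac12\operatorname{Hess}\varphi(q)[\xi]+o(\|\xi\|^2). \tag{1.5}$$

The map $\Pi$ is nonexpansive and positively homogeneous, and $\|\Pi(\cdot)\|$ is convex. A *dyadic* number is one of $1,1/2,1/4,\dots$.

## 2. Preliminaries

This section recalls the theorem to be improved, shows why its subproblem step must be refined, and describes the local solver that we use.

### 2.1. Constraint qualifications on embedded submanifolds

Let $\mathcal E$ and $\mathcal I$ index the equality and inequality components of $c$. The feasible set is $\Omega:=\{q\in\mathbb M\mid v(q)=0\}$. For $p\in\Omega$, put $\mathcal A(p):=\{i\mid c_i(p)=0\}$, so that $\mathcal E\subset\mathcal A(p)$. The linearized cone is

$$\mathcal L(p):=\{\xi\in T_p\mathbb M\mid (Dc(p)\xi)_i=0\ \text{for } i\in\mathcal E,\ \ (Dc(p)\xi)_i\le0\ \text{for } i\in\mathcal A(p)\cap\mathcal I\}.$$

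A *Lagrange multiplier* at $p$ is a vector $y\in\mathbb R^s\times\mathbb R^m_+$, supported in $\mathcal A(p)$, with $\operatorname{grad}f(p)+\sum_iy_i\operatorname{grad}c_i(p)=0$. One exists if and only if $p$ is a KKT point of (1.1) [5, Theorem 4.1]. By Farkas' lemma, this means that $\langle\operatorname{grad}f(p),\xi\rangle\ge0$ for all $\xi\in\mathcal L(p)$. *Abadie's condition* says that the tangent cone $T_\Omega(p)$ equals $\mathcal L(p)$. *Guignard's condition* says that the two cones have the same polar.

Let $\mathcal U(p)$ be the cone of vectors $u\in\mathbb R^s\times\mathbb R^m_+$, supported in $\mathcal A(p)$, with $\sum_iu_i\operatorname{grad}c_i(p)=0$. For $u\in\mathcal U(p)$, there is $\eta\in\mathbb R^l$ such that

$$\ell_u:=u^\top c-\eta^\top h\quad\text{satisfies}\quad \ell_u(p)=0,\quad \ell_u'(p)=0,\quad \ell_u=u^\top c\ \text{ on }\mathbb M. \tag{2.1}$$

We state the conditions of [5] in intrinsic form, as [5, Theorems 4.4, 4.5, and 4.7] allow. Neighborhoods are always taken in $\mathbb M$.

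**Definition 2.1.** A point $p\in\Omega$ satisfies

(i) *lower-QN* if there are no $u\in\mathcal U(p)\setminus\{0\}$ and $q_k\to p$ in $\mathbb M$ such that $u_ic_i(q_k)>0$ whenever $u_i\ne0$;

(ii) *lower-CRSC* if $\{\operatorname{grad}c_i\}_{i\in\mathcal E\cup\mathcal J^-}$ has constant rank near $p$, where $\mathcal J^-:=\{i\in\mathcal I\mid u_i>0\text{ for some }u\in\mathcal U(p)\}$;

(iii) *lower-RCPLD* if $\{\operatorname{grad}c_i\}_{i\in\mathcal E}$ has constant rank near $p$ and the following holds, where $\mathcal K\subset\mathcal E$ indexes a basis of its span at $p$: whenever $\mathcal J\subset\mathcal A(p)\cap\mathcal I$ and $\mathcal K\cup\mathcal J$ contains the support of a nonzero element of $\mathcal U(p)$, the family $\{\operatorname{grad}c_i\}_{i\in\mathcal K\cup\mathcal J}$ is linearly dependent near $p$;

(iv) the *error bound* if $\operatorname{dist}(q,\Omega)=O(v(q))$ as $q\to p$ in $\mathbb M$.

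Every other constraint qualification introduced in [5] implies lower-RCPLD. The usual error bound for (1.1) in $\mathbb R^n$ implies (iv).

### 2.2. The safeguarded algorithm

The following is [5, Algorithm 2.2], which goes back to [23]. We abbreviate $\mathbb L_k:=\mathbb L_{\rho_k}(\cdot,\bar y^k)$.

**Algorithm 2.1. Intrinsic safeguarded augmented Lagrangian algorithm.**

**Step 0.** Choose $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, a compact box $\mathcal B\subset\mathbb R^s\times\mathbb R^m_+$, a vector $\bar y^1\in\mathcal B$, and nonnegative tolerances $\epsilon_k\to0$. Set $k\leftarrow1$.

**Step 1.** Find $p^k\in\mathbb M$ with $\|\operatorname{grad}\mathbb L_k(p^k)\|\le\epsilon_k$.

**Step 2.** Set $y^k:=\Pi(\bar y^k+\rho_kc(p^k))$ and $V_k:=\|y^k-\bar y^k\|_\infty/\rho_k$.

**Step 3.** Set $\rho_{k+1}:=\rho_k$ if $k=1$ or $V_k\le\tau V_{k-1}$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

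**Step 4.** Choose $\bar y^{k+1}\in\mathcal B$, increase $k$ by one, and return to Step 1.

With $Y:=\max_{\bar y\in\mathcal B}\|\bar y\|$, we have

$$\|y^k-\rho_kr(p^k)\|\le Y. \tag{2.2}$$

**Theorem 2.1** ([5, Theorems 4.6, 4.8, and 4.9]). *Let $p\in\Omega$ be the limit of a subsequence $(p^k)_{k\in K}$ generated by Algorithm 2.1. If $p$ satisfies lower-RCPLD, lower-CRSC, or lower-QN, then $p$ is a KKT point. Under lower-QN, $(y^k)_{k\in K}$ is bounded.*

We will use the following standard fact.

**Lemma 2.1.** *If $(p^k,y^k)\to(p,y)$ along a subsequence and $p\in\Omega$, then $y$ is a Lagrange multiplier at $p$.*

*Proof.* Since $\operatorname{grad}\mathbb L_k(p^k)=\operatorname{grad}f(p^k)+\sum_iy^k_i\operatorname{grad}c_i(p^k)$, only the support of $y$ needs checking. Let $c_i(p)<0$. If $y_i^k>0$, then $\bar y^k_i+\rho_kc_i(p^k)>0$ and $|c_i(p^k)|\le V_k$. For large $k$ in the subsequence, the first inequality is impossible if $\rho_k\to\infty$. The second is impossible if $(\rho_k)$ is bounded, because then $V_k\to0$. ∎

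*Remark 1.* Suppose that points $q(\rho)\in\mathbb M\setminus\Omega$, $\rho\ge\rho_1$, satisfy $q(\rho)\to p$ and $\operatorname{grad}(f+\rho\Phi)(q(\rho))\to0$ as $\rho\to\infty$. Then $\bar y^k:=0$ and $p^k:=q(\rho_k)$ define a run that converges to $p$, for suitable $\epsilon_k\to0$. Indeed, a repeated point gives $V_k=V_{k-1}>0$ and forces an increase of the penalty parameter, so $\rho_k\to\infty$.

The next proposition limits every improvement of Theorem 2.1 that leaves Step 1 unrestricted. Euclidean results of this kind are known (see [7]), and we include the short proof.

**Proposition 2.1.** *If Abadie's condition fails at $p\in\Omega$, then there are a linear objective for which $p$ is not a KKT point and a run of Algorithm 2.1 that converges to $p$.*

*Proof.* Take $e\in\mathcal L(p)\setminus T_\Omega(p)$. The polar of the limiting normal cone to a closed set is contained in its tangent cone [21, Theorems 6.26 and 6.28]. Hence some limiting normal $w$ to $\Omega$ at $p$ has $w^\top e>0$. For $f(q):=-w^\top q$, the point $p$ is not a KKT point, and $\operatorname{grad}f(p)\ne0$.

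By [21, Exercise 6.18], $w$ is a limit of proximal normals $w_j$ at points $x_j\to p$ of $\Omega$. For large $\sigma_j$, the point $x_j$ is the unique minimizer on $\Omega$ of $\varphi_j(q):=-w_j^\top q+\sigma_j\|q-x_j\|^2$. The minimizers $q$ of $\varphi_j+\rho\Phi$ on $\mathbb M$ therefore tend to $x_j$ as $\rho\to\infty$, and they satisfy

$$\|\operatorname{grad}(f+\rho\Phi)(q)\|\le\|w-w_j\|+2\sigma_j\|q-x_j\|.$$

Letting $j$ grow slowly with $\rho$, we obtain points $q(\rho)\to p$ at which this gradient tends to zero. They are infeasible for large $\rho$, since $\operatorname{grad}\Phi=0$ on $\Omega$. Remark 1 completes the proof. ∎

### 2.3. Curvature of the subproblems

All our subproblems have the form

$$F(q)=\varphi(q)+\frac\rho2\|\Pi(c(q)+\bar y/\rho)\|^2, \tag{2.3}$$

with $\varphi$ of class $C^2$. Put $y(q):=\Pi(\bar y+\rho c(q))$ and $J(q):=\mathcal E\cup\{i\in\mathcal I\mid\bar y_i+\rho c_i(q)\ge-1\}$. As a substitute for the Hessian of $F$ we use

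$$W_F(q)[\xi]:=\operatorname{Hess}\varphi(q)[\xi]+\sum_iy_i(q)\operatorname{Hess}c_i(q)[\xi]+\rho\sum_{i\in J(q)}\langle\operatorname{grad}c_i(q),\xi\rangle^2 .$$

**Lemma 2.2.** *Let $q^0\in\mathbb M$ and $\epsilon>0$, and suppose that $S:=\{q\in\mathbb M\mid F(q)\le F(q^0)\}$ is compact. Then finitely many backtracking steps along gradient and negative curvature directions produce $q\in S$ with $\|\operatorname{grad}F(q)\|\le\epsilon$ and $\operatorname{neg}W_F(q)\le1$.*

*Proof.* For $q\in S$ and $q'\in\mathbb M$ within a fixed small distance of $q$, the indices outside $J(q)$ contribute nothing to $F(q')$. Since $[a+b]_+^2\le([a]_++b)^2$ for all real $a,b$,

$$F(q')\le\varphi(q')+\frac1{2\rho}\sum_{i\in J(q)}\big(y_i(q)+\rho(c_i(q')-c_i(q))\big)^2 .$$

By (1.5), uniformly in $q\in S$ and in unit vectors $\xi\in T_q\mathbb M$,

$$F(R_q(\beta\xi))\le F(q)+\beta\langle\operatorname{grad}F(q),\xi\rangle+\tfrac12\beta^2W_F(q)[\xi]+o(\beta^2).$$

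If $\|\operatorname{grad}F(q)\|>\epsilon$, let $\xi$ be the normalized negative gradient. Otherwise, if $\operatorname{neg}W_F(q)>1$, take a unit $\xi$ with $W_F(q)[\xi]<-1$ and $\langle\operatorname{grad}F(q),\xi\rangle\le0$. In both cases $F(R_q(\beta\xi))\le F(q)-\beta^2/4$ for all $\beta$ below a positive bound independent of $q$. Halving $\beta$ from $1$ until this inequality holds therefore reduces $F$ by a fixed amount, which can happen only finitely often. ∎

## 3. Lower curvature conditions

For $q\in\mathbb M\setminus\Omega$ and $\alpha>0$, let $I_\alpha(q):=\mathcal E\cup\{i\in\mathcal I\mid c_i(q)\ge-\alpha v(q)\}$. Define

$$B_\alpha(q)[\xi]:=\sum_ir_i(q)\operatorname{Hess}c_i(q)[\xi]+\sum_{i\in I_\alpha(q)}\langle\operatorname{grad}c_i(q),\xi\rangle^2,$$

$$\chi_\alpha(q):=\|\operatorname{grad}\Phi(q)\|+\operatorname{neg}B_\alpha(q).$$

Without inequality constraints, $B_\alpha=\operatorname{Hess}\Phi$. In general, $\chi_\alpha(q)$ is nonincreasing in $\alpha$.

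**Definition 3.1.** A point $p\in\Omega$ satisfies

(i) *lower-PL* if there is $\kappa>0$ such that $\|\operatorname{grad}\Phi(q)\|\ge\kappa v(q)$ for all $q\in\mathbb M\setminus\Omega$ near $p$;

(ii) *lower-PL2* if there are $\kappa,\alpha>0$ such that $\chi_\alpha(q)\ge\kappa v(q)$ for all $q\in\mathbb M\setminus\Omega$ near $p$;

(iii) *lower-SOL* if for every $M>0$ there are $\alpha>0$ and a neighborhood $U_M$ of $p$ such that

$$\chi_\alpha(q)\ge Mv(q)^{3/2}\qquad\text{for all }q\in U_M\setminus\Omega. \tag{3.1}$$

Item (i) is the PL inequality of [9], restricted to $\mathbb M$. Item (iii) fails exactly when there are $q_k\to p$ in $\mathbb M\setminus\Omega$ and $\alpha_k\to0^+$ with

$$\chi_{\alpha_k}(q_k)=O(v_k^{3/2}),\qquad v_k:=v(q_k). \tag{3.2}$$

We call such a sequence a *valley sequence*.

One observation will be used several times. Let $q_k\to p$ in $\mathbb M\setminus\Omega$ with $\|\operatorname{grad}\Phi(q_k)\|=o(v_k)$. Since $\operatorname{grad}\Phi=\sum_ir_i\operatorname{grad}c_i$, we may pass to a subsequence along which

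$$\frac{r(q_k)}{v_k}\to u\in\mathcal U(p),\qquad\|u\|=1,\qquad\frac{c_i(q_k)}{v_k}\to u_i\ \text{ whenever }u_i\ne0. \tag{3.3}$$

The Euclidean form of the first assertion below is due to [9, 10]. We give a direct proof on $\mathbb M$ that uses only first derivatives.

**Theorem 3.1.** *Each condition of Definition 2.1 implies lower-PL. Moreover, lower-PL implies lower-PL2, and lower-PL2 implies lower-SOL.*

*Proof.* The last two implications are immediate, since $v(q)\to0$ as $q\to p$. Suppose that lower-PL fails, and take a sequence as in (3.3). Then lower-QN fails, and $u^\top c(q_k)/v_k\to1$. We show that each remaining condition gives $u^\top c(q_k)\le o(v_k)$, which is a contradiction.

Assume the error bound, and let $\bar q_k\in\Omega$ be nearest to $q_k$. By (2.1) and $u^\top c(\bar q_k)\le0$,

$$u^\top c(q_k)\le\ell_u(q_k)-\ell_u(\bar q_k)=o(\|q_k-\bar q_k\|)=o(v_k).$$

For the two rank conditions we use the following fact. If $S\subset\mathcal A(p)$, the family $\{\operatorname{grad}c_i\}_{i\in S}$ has constant rank near $p$, and $w\in\mathcal U(p)$ is supported in $S$, then

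$$w^\top c(q_k)=o(\|c_S(q_k)\|). \tag{3.4}$$

Indeed, by the constant rank theorem, $c_S$ maps a neighborhood of $p$ into a $C^1$ submanifold through $0$ whose tangent space at $0$ is orthogonal to $w_S$.

Assume lower-CRSC, and put $S:=\mathcal E\cup\mathcal J^-$. Every element of $\mathcal U(p)$ is supported in $S$, and some $w\in\mathcal U(p)$ is positive on all of $\mathcal J^-$. By (3.4),

$$\sum_{i\in\mathcal J^-}w_i[-c_i(q_k)]_+=O(v_k)+o(\|c_S(q_k)\|).$$

Hence $\|c_S(q_k)\|=O(v_k)$, and (3.4) applied to $u$ gives the claim.

Assume lower-RCPLD, and put $\mathcal J:=\{i\in\mathcal I\mid u_i>0\}$. Then $c_i(q_k)=O(v_k)$ for $i\in\mathcal E\cup\mathcal J$. The elements of $\mathcal U(p)$ supported in $\mathcal K\cup\mathcal J$ form a pointed polyhedral cone. The vector $u$ is the sum of an element of $\mathcal U(p)$ supported in $\mathcal E$ and of finitely many generators $w$ of extreme rays of this cone. For such a $w$, let $S:=\mathcal K\cup\operatorname{supp}w$. By extremality, the gradients indexed by $S$ have rank $|S|-1$ at $p$. They remain dependent near $p$, so their rank is constant. Applying (3.4) to every summand gives the claim. ∎

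The next example shows that the last two implications are strict.

*Example 1.* (a) Let $\mathbb M=\mathbb R^4$, $H(x)=x_1^2+x_2^2-x_3^2-x_4^2$, and $p=0$. Lower-PL fails because $\|\operatorname{grad}\Phi\|=2v\|x\|$. If $H(x)>0$, a unit vector $\xi$ in the $(x_3,x_4)$-plane orthogonal to $x$ gives $B_\alpha(x)[\xi]=-2v$. The case $H(x)<0$ is symmetric. Thus lower-PL2 holds.

(b) Let $\mathbb M=\mathbb R^2$, $H(x)=x_1x_2$, and $p=0$. Here $\|\operatorname{grad}\Phi\|=v\|x\|$, and $\xi=(x_1,-x_2)/\|x\|$ gives $B_\alpha(x)[\xi]=-2v^2/\|x\|^2$. Therefore

$$\chi_\alpha^3\ge(v\|x\|)^2\cdot\frac{2v^2}{\|x\|^2}\ge v^4,$$

and lower-SOL holds because $4/3<3/2$. The form $B_\alpha(x)$ has trace $\|x\|^2$ and determinant $-3v^2$, so $\operatorname{neg}B_\alpha(x)\le3v^2/\|x\|^2$. Hence $\chi_\alpha/v\to0$ along the curve $x_2=x_1^2$, and lower-PL2 fails.

Abadie's condition fails in both cases.

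Lower-SOL can hold even where Guignard's condition fails.

*Example 2.* Let $\zeta:\mathbb R\to\mathbb R$ be smooth, with $\zeta(a)=1-a$ for $a\le1$, $\zeta\le0$ on $[1,2]$, and $\zeta=0$ on $[2,\infty)$. On $\mathbb M=\mathbb R^2\times\mathbb R$, define

$$G(x,z):=z^3\zeta\big(\|x\|^2z^{-7/4}\big)\quad\text{for }z>0,\qquad G(x,z):=0\quad\text{for }z\le0.$$

For $j\le2$, the derivatives of order $j$ are $O(z^{3-j})$ as $z\to0^+$, uniformly in $x$. So $G$ is of class $C^2$. We have $\Omega=\{z\le\|x\|^{8/7}\}$, hence $T_\Omega(0)=\{z\le0\}$, while $\mathcal L(0)=\mathbb R^3$. Thus Guignard's condition fails at $0$.

At an infeasible point, $v=z^3-z^{5/4}\|x\|^2\le z^3$. A unit vector $\xi\in\mathbb R^2\times\{0\}$ orthogonal to $(x,0)$ gives $B_\alpha[\xi]=-2vz^{5/4}\le-2v^{17/12}$. Since $17/12<3/2$, lower-SOL holds.

Corollary 4.1 shows that lower-SOL is nevertheless a constraint qualification for $C^2$ objectives. This is consistent with the minimality of Guignard's condition [16], which refers to all differentiable objectives.

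## 4. Global convergence

We first relate the derivatives of a subproblem to $\chi_\alpha$.

**Lemma 4.1.** *For each compact $U\subset\mathbb M$ there is $C_0$ with the following property. If $F$ is given by (2.3), $q\in U$, and $\alpha\rho v(q)\ge1+\|\bar y\|$, then*

$$\rho\chi_\alpha(q)\le\|\operatorname{grad}F(q)\|+\operatorname{neg}W_F(q)+\|\operatorname{grad}\varphi(q)\|+\|\operatorname{Hess}\varphi(q)\|+C_0\|\bar y\|.$$

*Proof.* The vector $w:=y(q)-\rho r(q)$ satisfies $\|w\|\le\|\bar y\|$, and

$$\rho\operatorname{grad}\Phi(q)=\operatorname{grad}F(q)-\operatorname{grad}\varphi(q)-\sum_iw_i\operatorname{grad}c_i(q). \tag{4.1}$$

For $i\in J(q)\cap\mathcal I$, we have $c_i(q)\ge-(1+\|\bar y\|)/\rho\ge-\alpha v(q)$. Thus $J(q)\subset I_\alpha(q)$, and

$$\rho B_\alpha(q)\succeq W_F(q)-\operatorname{Hess}\varphi(q)-\sum_iw_i\operatorname{Hess}c_i(q).$$

The result follows because the gradients and Hessians of the $c_i$ are bounded on $U$. ∎

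### 4.1. The restarted algorithm

At a feasible point that is not a KKT point, a linearized step of length about $t$ reduces $f$ by a multiple of $t$ and creates a violation $O(t^2)$. For a penalty parameter of order $t^{-3}$, a suitably shortened step is therefore a net gain. We then raise the penalty parameter geometrically. Lower-SOL will ensure that the total loss in this process is smaller than the gain.

**Algorithm 4.1. Restart from $x\in\mathbb M$ with dyadic scale $t$ and target $\rho>0$.**

**Step R1.** *(Linearized step)* Let $d$ minimize on $T_x\mathbb M$ the strongly convex function

$$\Gamma(\xi):=\langle\operatorname{grad}f(x),\xi\rangle+\frac1{2t^3}\|\Pi(c(x)+Dc(x)\xi)\|^2+\frac1{2t}\|\xi\|^2 .$$

**Step R2.** *(Line search)* For $i\ge0$, put $\varrho_i:=8^it^{-3}$ and

$$P_i(q):=f(q)+\frac{1+2^{-i}}t\|q-x\|^4+\varrho_i\Phi(q).$$

Let $z^{-1}$ minimize $P_0$ among the points $R_x(\beta d)$, $\beta\in\{1,1/2,\dots,t\}$.

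**Step R3.** *(Continuation)* Let $N\ge0$ be the least integer with $\varrho_N\ge2\rho$. For $i=0,\dots,N$, find any $z^i\in\mathbb M$ such that

$$P_i(z^i)\le P_i(z^{i-1}),\qquad\|\operatorname{grad}P_i(z^i)\|\le1,\qquad\operatorname{neg}W_{P_i}(z^i)\le1. \tag{4.2}$$

Return $z^N$.

Here $P_i$ is viewed as a function (2.3) with penalty parameter $\varrho_i$ and $\bar y=0$. The tolerances in (4.2) are fixed and do not tend to zero.

**Algorithm 4.2. Restarted safeguarded augmented Lagrangian algorithm.**

Choose a threshold $\Lambda\ge0$ and tolerances $\epsilon_k>0$. Run Algorithm 2.1, carrying out Step 1 as follows.

**Step 1a.** Find $x\in\mathbb M$ with $\|\operatorname{grad}\mathbb L_k(x)\|\le\epsilon_k$.

**Step 1b.** If $\|\Pi(\bar y^k+\rho_kc(x))\|\le\Lambda$, set $p^k:=x$ and go to Step 2.

**Step 1c.** For $j=1,\dots,k$, let $z_j$ be the output of Algorithm 4.1 from $x$ with scale $2^{-j}$ and target $\rho_k$. If $\mathbb L_k(x)\le\mathbb L_k(z_j)+\epsilon_k$ for all $j$, set $p^k:=x$ and go to Step 2.

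**Step 1d.** Choose $j$ for which this inequality fails. Replace $x$ by a point of $\mathbb M$ with $\mathbb L_k(x)\le\mathbb L_k(z_j)$ and $\|\operatorname{grad}\mathbb L_k(x)\|\le\epsilon_k$. Return to Step 1b.

No restart is made while the multiplier estimate stays below $\Lambda$. One pass through Step 1c uses $k$ convex problems and $O(k\log(2+\rho_k))$ local solves. The following estimate is the core of the analysis. Its constants do not depend on the target $\rho$.

**Lemma 4.2.** *Let $f$ be bounded below on $\mathbb M$. Suppose that $p\in\Omega$ satisfies lower-SOL and is not a KKT point. Then there are a dyadic $t<1$, a number $\delta>0$, and a neighborhood $\mathcal V$ of $p$ such that, for all $x\in\mathcal V$ and all $\rho>0$, every output $z$ of Algorithm 4.1 satisfies*

$$f(z)+2\rho\Phi(z)\le f(p)-\delta .$$

*Proof.* Put $f_*:=\inf_{\mathbb M}f$ and $U:=\{q\in\mathbb M\mid\|q-p\|\le1\}$. Let $L$ bound $\|\operatorname{grad}f\|$ on $U$.

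*Part 1: the initial gain.* We show that there is $a\in(0,1]$ such that, for every sufficiently small dyadic $t$,

$$P_0(z^{-1})\le f(p)-2at \tag{4.3}$$

for all $x$ in a neighborhood of $p$ that may depend on $t$.

Since $p$ is not a KKT point, some unit vector $e\in\mathcal L(p)$ has $\langle\operatorname{grad}f(p),e\rangle=-\Delta<0$. For small $t$, we have $\Pi(c(p)+t\Delta Dc(p)e)=0$. For such a fixed $t$,

$$\Gamma(t\Delta\operatorname{Proj}_xe)\to-t\Delta^2/2\qquad\text{as }x\to p.$$

Hence $\Gamma(d)\le-t\Delta^2/4$ for $x$ near $p$. The last two terms of $\Gamma$ are nonnegative, and the first is at least $-L\|\xi\|$. Therefore

$$\langle\operatorname{grad}f(x),d\rangle\le-\frac{t\Delta^2}4,\qquad\|d\|\le2Lt,\qquad\|\Pi(c(x)+Dc(x)d)\|\le2Lt^2 .$$

Let $\beta\in(0,1]$ and $q:=R_x(\beta d)$. By (1.4), Taylor's formula, and the convexity of $\|\Pi(\cdot)\|$,

$$\|q-x\|\le C\beta t,\qquad v(q)\le v(x)+C\beta t^2,\qquad f(q)\le f(x)-\frac{\beta t\Delta^2}4+C\beta^2t^2 .$$

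Here $C$ is independent of $x$, of $\beta$, and of the small number $t$. With a constant $C_1$ of the same kind, it follows that

$$P_0(q)\le f(x)+\frac{v(x)^2}{t^3}-\frac{\beta t\Delta^2}4+C_1\beta^2t .$$

Fix a dyadic $\beta$ with $C_1\beta\le\Delta^2/8$, and put $a:=\min\{1,\beta\Delta^2/32\}$. If $t\le\beta$, this $\beta$ is tried in Step R2, so

$$P_0(z^{-1})\le f(x)+\frac{v(x)^2}{t^3}-4at.$$

This gives (4.3) for $x$ close enough to $p$.

*Part 2: the choice of scale.* Write $P_i=\varphi_i+\varrho_i\Phi$. For $q,x\in U$, the Euclidean gradient and Hessian of $\|\cdot-x\|^4$ at $q$ are both $O(\|q-x\|^2)$. Hence there is $C_2$, independent of $q,x\in U$, of $t$, and of $i$, such that

$$2+\|\operatorname{grad}\varphi_i(q)\|+\|\operatorname{Hess}\varphi_i(q)\|\le C_2\Big(1+\frac{\|q-x\|^2}t\Big). \tag{4.4}$$

Choose $M$ with $14(C_2/M)^{4/3}\le a$, and let $\alpha$ and $U_M\subset U$ be given by (3.1). Next fix a dyadic $t<1$, and then a neighborhood $\mathcal V\subset U$ of $p$, so small that

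- $7t^2\le a\alpha^2$;
- (4.3) holds for all $x\in\mathcal V$;
- every $q\in\mathbb M$ with $\|q-x\|^4\le t(f(p)-f_*)$ for some $x\in\mathcal V$ lies in $U_M$.

*Part 3: the loss during continuation.* Let $x\in\mathcal V$ and $\rho>0$. We prove by induction that

$$P_i(z^i)\le f(p)-(1+2^{-i})at,\qquad i=0,\dots,N. \tag{4.5}$$

The case $i=0$ follows from (4.2) and (4.3). Suppose that (4.5) holds for some $i<N$. Then $\|z^i-x\|^4\le t(f(p)-f_*)$, so $z^i\in U_M$. Put $\sigma:=\|z^i-x\|^2/t$. We claim that

$$7\varrho_iv(z^i)^2\le2^{-i}at(1+\sigma^2). \tag{4.6}$$

If $\alpha\varrho_iv(z^i)<1$, then

$$7\varrho_iv(z^i)^2\le\frac7{\alpha^2\varrho_i}=\frac{7t^3}{8^i\alpha^2}\le2^{-i}at.$$

Otherwise Lemma 4.1 applies to $P_i$. Together with (3.1), (4.2), and (4.4), it gives $M\varrho_iv(z^i)^{3/2}\le C_2(1+\sigma)$. Since $\varrho_i^{-1/3}=2^{-i}t$ and $(1+\sigma)^{4/3}\le2(1+\sigma^2)$,

$$7\varrho_iv(z^i)^2=7\varrho_i^{-1/3}\big(\varrho_iv(z^i)^{3/2}\big)^{4/3}\le14\Big(\frac{C_2}M\Big)^{4/3}2^{-i}t(1+\sigma^2).$$

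By the choice of $M$, this proves (4.6).

In passing from $P_i$ to $P_{i+1}$, the weight of the quartic term decreases, and this absorbs the term $\sigma^2$ in (4.6). Indeed, since $a\le1$,

$$P_{i+1}(z^i)-P_i(z^i)=\tfrac72\varrho_iv(z^i)^2-2^{-i-1}t\sigma^2\le2^{-i-1}t\big(a(1+\sigma^2)-\sigma^2\big)\le2^{-i-1}at .$$

As $P_{i+1}(z^{i+1})\le P_{i+1}(z^i)$, inequality (4.5) holds for $i+1$.

Finally, $\varrho_N\ge2\rho$ gives $f(z^N)+2\rho\Phi(z^N)\le P_N(z^N)\le f(p)-at$. Take $\delta:=at$. ∎

We can now prove the main result.

**Theorem 4.1.** *Assume (H1) and (H2), and let $f$ be bounded below on $\mathbb M$. Then every iteration of Algorithm 4.2 can be completed with finitely many local solves. Every feasible limit point of $(p^k)$ that satisfies lower-SOL is a KKT point of problem (1.1).*

*Proof.* Each $P_i$ has compact sublevel sets on $\mathbb M$, so Lemma 2.2 provides the points in Step R3. For Steps 1a and 1d, start from any $z\in\mathbb M$ or from $z=z_j$, respectively. Apply Lemma 2.2 to $\mathbb L_k+\omega\|\cdot-z\|^2$, with $\omega>0$ and tolerance $\epsilon_k/2$. The resulting point $x$ satisfies $\mathbb L_k(x)\le\mathbb L_k(z)$ and

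$$\|\operatorname{grad}\mathbb L_k(x)\|\le\frac{\epsilon_k}2+2\sqrt{\omega\big(\mathbb L_k(z)-\textstyle\inf_{\mathbb M}f\big)}.$$

The right-hand side is at most $\epsilon_k$ after finitely many halvings of $\omega$. Each pass through Step 1d lowers $\mathbb L_k(x)$ by more than $\epsilon_k$, and $\mathbb L_k\ge\inf_{\mathbb M}f$. So Step 1 terminates.

Now let $p^k\to p\in\Omega$ along an infinite set $K$, where $p$ satisfies lower-SOL. Suppose that $p$ is not a KKT point. By Lemma 2.1, $\|y^k\|\to\infty$ along $K$. Hence $\rho_k\to\infty$ by (2.2), and $p^k$ is accepted in Step 1c for all large $k\in K$.

Let $t=2^{-j}$, $\delta$, and $\mathcal V$ be given by Lemma 4.2. For large $k\in K$, we have $k\ge j$ and $p^k\in\mathcal V$. Let $z$ be the output of the restart from $p^k$ with scale $t$. Then

$$\begin{aligned}f(p^k)\le\mathbb L_k(p^k)&\le\mathbb L_k(z)+\epsilon_k\le f(z)+\frac{\rho_k}2\Big(v(z)+\frac Y{\rho_k}\Big)^2+\epsilon_k\\&\le f(z)+2\rho_k\Phi(z)+\frac{Y^2}{\rho_k}+\epsilon_k\le f(p)-\delta+\frac{Y^2}{\rho_k}+\epsilon_k .\end{aligned}$$

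Taking limits along $K$ gives $f(p)\le f(p)-\delta$, a contradiction. ∎

**Corollary 4.1.** *Under (H1) and (H2), every local minimizer of (1.1) that satisfies lower-SOL is a KKT point.*

*Proof.* Let $p$ be the minimizer, and normalize $f(p)=0$. Multiply $f$ by a smooth nonnegative cutoff function that equals $1$ near $p$. We may thus assume that $f$ has compact support and is nonnegative on $\Omega$.

Suppose that $p$ is not a KKT point. Lemma 4.2 with $x=p$ gives, for every $\rho>0$, a point $z_\rho\in\mathbb M$ with $f(z_\rho)+2\rho\Phi(z_\rho)\le-\delta$. These points lie in the support of $f$. Any limit point as $\rho\to\infty$ is feasible and has $f\le-\delta$, a contradiction. ∎

The next example shows that (3.1) with a single constant $M$, however large, does not suffice. In particular, no exponent larger than $3/2$ can be used in (3.1).

*Example 3.* Let $\mathbb M=\mathbb R$, $f(x)=x+x^2$, and $H(x)=bx^2$ with $b>0$. Then $\chi_\alpha=2\sqrt b\,v^{3/2}$. The only feasible point is $0$, and it is not a KKT point. Yet every run of Algorithm 4.2 with $\bar y^k=0$ converges to it. If $\rho_k\to\infty$, this follows from $|1+2p^k+2\rho_kb^2(p^k)^3|\le\epsilon_k$. Otherwise it follows from $V_k\to0$.

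Nor can the restarts be replaced by a second-order stopping test.

*Example 4.* Let $\mathbb M=\mathbb R^2$, $f(x)=x_1^2+x_2^2-x_2$, and $H(x)=x_1x_2$. The origin satisfies lower-SOL by Example 1(b), and it is not a KKT point. At

$$q(\rho):=\big(\rho^{-1/5},\,(2+\rho^{3/5})^{-1}\big),$$

the gradient of $f+\rho\Phi$ has norm at most $2\rho^{-1/5}+\rho^{-2/5}$. The Hessian has positive diagonal entries and determinant at least $2\rho^{3/5}-4\rho^{2/5}$, which is positive for $\rho>32$. By Remark 1, Algorithm 2.1 can converge to the origin with positive definite subproblem Hessians at all iterates.

### 4.2. Boundedness of the multipliers

We return to arbitrary runs of Algorithm 2.1 and put $\theta_k:=\operatorname{neg}W_{\mathbb L_k}(p^k)$. Along a convergent subsequence, $\theta_k=O(1+\|y^k\|)$, so bounded multipliers force $\theta_k$ to be bounded. The next theorem determines when the converse holds. Its first item is the manifold form of a result of [9].

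**Theorem 4.2.** *Assume (H1) and (H2), and let $p\in\Omega$.*

*(i) If $p$ satisfies lower-PL, then $(y^k)_{k\in K}$ is bounded whenever $p^k\to p$ along $K$.*

*(ii) If $p$ satisfies lower-PL2 and $p^k\to p$ along $K$, then $\|y^k\|=O(1+\theta_k)$ along $K$. In particular, if $(\theta_k)_{k\in K}$ is bounded, then so is $(y^k)_{k\in K}$, and its limit points are Lagrange multipliers at $p$.*

*(iii) If lower-PL2 fails at $p$, then for $f=0$ there is a run with $p^k\to p$, $\theta_k\to0$, and $(y^k)$ unbounded.*

*Proof.* For (i), identity (4.1) shows that $\rho_k\operatorname{grad}\Phi(p^k)$ is bounded along $K$. Hence so is $\rho_kv(p^k)$, and (2.2) applies.

For (ii), let $k\in K$ be large. Either $\alpha\rho_kv(p^k)<1+Y$, or Lemma 4.1 gives $\kappa\rho_kv(p^k)\le\theta_k+O(1)$. Now use (2.2) and Lemma 2.1.

For (iii), there are $q_j\to p$ in $\mathbb M\setminus\Omega$ and $\alpha_j\to0^+$ with $\chi_{\alpha_j}(q_j)\le\alpha_jv(q_j)$ and $\gamma\alpha_j^{1/2}\le1$. We take $\bar y^k=0$ and build the run in stages. At the start of a stage, choose $j$ larger than all earlier choices and such that $\rho_kv(q_j)\le\alpha_j^{-1/2}$. Set $p^k:=q_j$ up to and including the first iteration with $\rho_kv(q_j)\ge\alpha_j^{-1/2}$. That iteration occurs because repeating an infeasible point increases $\rho_k$.

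Throughout the stage, $\rho_kv(q_j)\le\gamma\alpha_j^{-1/2}$. Hence $\alpha_j\rho_kv(q_j)\le1$, so $I_{\alpha_j}(q_j)\subset J(q_j)$ and $W_{\mathbb L_k}(q_j)\succeq\rho_kB_{\alpha_j}(q_j)$. It follows that

$$\|\operatorname{grad}\mathbb L_k(p^k)\|+\theta_k\le\rho_k\chi_{\alpha_j}(q_j)\le\gamma\alpha_j^{1/2}.$$

We obtain a run with $\epsilon_k:=\gamma\alpha_j^{1/2}\to0$. At the end of each stage, $\|y^k\|\ge\alpha_j^{-1/2}$. ∎

Item (i) and the first assertion of Theorem 3.1 need only $C^1$ data. With Lemma 2.1, they recover Theorem 2.1.

## 5. Classes of degenerate constraints

This section gives criteria that can be checked at the point $p\in\Omega$. Let

$$\mathcal N:=\{\xi\in T_p\mathbb M\mid\langle\operatorname{grad}c_i(p),\xi\rangle=0\ \text{ for all } i\in\mathcal A(p)\}.$$

Let $\nu$ be the *corank*, that is, $|\mathcal A(p)|$ minus the rank of $\{\operatorname{grad}c_i(p)\}_{i\in\mathcal A(p)}$. Write $Q_u$ for the restriction of $\sum_iu_i\operatorname{Hess}c_i(p)$ to $\mathcal N$. Note that $I_\alpha(q)\subset\mathcal A(p)$ for $\alpha\le1$ and $q$ near $p$.

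### 5.1. An index condition

Index conditions of the following type, and the argument by limits of subspaces, come from Arutyunov's theory of abnormal problems [12].

**Theorem 5.1.** *If $Q_u$ has at least $\nu+1$ negative eigenvalues for every nonzero $u\in\mathcal U(p)$, then $p$ satisfies lower-PL2.*

*Proof.* Otherwise there are $q_k\to p$ in $\mathbb M\setminus\Omega$ and $\alpha_k\to0^+$ with $\chi_{\alpha_k}(q_k)=o(v_k)$, and we may assume (3.3). Let $\mathcal N_k\subset T_{q_k}\mathbb M$ be the orthogonal complement of $\{\operatorname{grad}c_i(q_k)\}_{i\in\mathcal A(p)}$. Its dimension is at least $\dim\mathcal N-\nu$. For $\xi\in\mathcal N_k$,

$$\sum_i\frac{r_i(q_k)}{v_k}\operatorname{Hess}c_i(q_k)[\xi]=\frac{B_{\alpha_k}(q_k)[\xi]}{v_k}\ge-o(1)\|\xi\|^2 .$$

Along a subsequence, $\mathcal N_k$ converges to a subspace of $\mathcal N$ of codimension at most $\nu$, on which $Q_u$ is positive semidefinite. This contradicts the hypothesis. ∎

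### 5.2. Singularities of corank one

We call $p$ a *nondegenerate singularity of corank one* if $\nu=1$, a nontrivial relation $\sum_{i\in\mathcal A(p)}w_i\operatorname{grad}c_i(p)=0$ has no zero coefficient, and $Q_w$ is nonsingular. Such points appear in the study of generic one-parameter families [18]. At them, lower-SOL is as weak as a constraint qualification can be.

**Theorem 5.2.** *At a nondegenerate singularity $p$ of corank one, the following are equivalent:*

*(a) $p$ satisfies lower-SOL;*

*(b) $p$ is a KKT point for every $C^2$ objective that has a local minimum on $\Omega$ at $p$.*

*In particular, Guignard's condition implies lower-SOL at such a point.*

*Proof.* Corollary 4.1 shows that (a) implies (b). Suppose that (a) fails, and take a valley sequence satisfying (3.3). Then $u$ is a multiple of $w$, so $u_i\ne0$ and $c_i(q_k)=O(v_k)$ for all $i\in\mathcal A(p)$. Put $x_k:=q_k-p$. Linearizing $h$ and the active constraints gives

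$$\operatorname{dist}(x_k,\mathcal N)=O(v_k+\|x_k\|^2). \tag{5.1}$$

Fix $i_0\in\mathcal A(p)$. The other active gradients are linearly independent at $p$. So each $\xi\in\mathcal N$ is a limit of vectors $\xi_k\in T_{q_k}\mathbb M$ orthogonal to $\operatorname{grad}c_i(q_k)$ for all $i\in\mathcal A(p)\setminus\{i_0\}$. By (2.1),

$$u_{i_0}\langle\operatorname{grad}c_{i_0}(q_k),\xi_k\rangle=\ell_u'(q_k)^\top\xi_k=x_k^\top\ell_u''(p)\xi+o(\|x_k\|). \tag{5.2}$$

The left-hand side is $O(\sqrt{v_k})$, because

$$r_{i_0}(q_k)\langle\operatorname{grad}c_{i_0}(q_k),\xi_k\rangle=\langle\operatorname{grad}\Phi(q_k),\xi_k\rangle=O(v_k^{3/2}).$$

Let $\xi$ run through a basis of $\mathcal N$. Since $Q_u$ is nonsingular, (5.1) and (5.2) yield $x_k=O(\sqrt{v_k})$. Along a subsequence, $x_k/\sqrt{v_k}\to z\in\mathcal N$, and

$$\tfrac12Q_u[z]=\lim_k\ell_u(q_k)/v_k=1.$$

If $\xi\in\mathcal N$ and $z^\top\ell_u''(p)\xi=0$, then (5.2) is $o(\sqrt{v_k})$. By (3.2),

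$$Q_u[\xi]=\lim_kB_{\alpha_k}(q_k)[\xi_k]/v_k\ge0.$$

Thus $Q_u$ is positive semidefinite, and hence positive definite.

Since $u_i>0$ for every active inequality, $\mathcal L(p)=\mathcal N$. Since $\ell_u\le0$ on $\Omega$, every $e\in T_\Omega(p)\subset\mathcal N$ has $Q_u[e]\le0$, so $e=0$. Therefore $p$ is isolated in $\Omega$. It is then a local minimizer of $q\mapsto-z^\top q$, but not a KKT point, because $0\ne z\in\mathcal L(p)$. So (b) fails. ∎

### 5.3. Complementarity, switching, and vanishing constraints

The direction of negative curvature in the next proof is of the kind used for complementarity problems in [11, 22].

**Theorem 5.3.** *Let $\psi_1,\dots,\psi_b$ be $C^2$ functions that vanish at $p\in\Omega$ and have linearly independent Riemannian gradients there. Group some of their indices into disjoint pairs $\{j,j'\}$. Suppose that the constraints indexed by $\mathcal A(p)$ consist of*

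*(a) one constraint $\psi_j\psi_{j'}=0$ or $\psi_j\psi_{j'}\le0$ for each pair;*

*(b) any number of constraints $g_i\psi_j=0$ or $g_i\psi_j\le0$, where $j$ is any index, $g_i$ is of class $C^2$, and $g_i(p)\ne0$.*

*Then $p$ satisfies lower-SOL.*

*Proof.* Suppose that there is a valley sequence. All functions below are evaluated at $q_k$, with $k$ large.

Let $S_j$ be the sum of $r_ig_i$ over the constraints of type (b) attached to $\psi_j$. Its nonzero terms all have the sign of $\psi_j$, so each of these $r_i$ is $O(|S_j|)$. Also, $r_i\psi_j=r_i^2/g_i=O(v_k^2)$. Let $\pi_j=\pi_{j'}$ be the component of $r$ for the product constraint of the pair $\{j,j'\}$. Omitting $\pi_j\psi_{j'}$ for unpaired $j$, we have

$$\operatorname{grad}\Phi=\sum_j(S_j+\pi_j\psi_{j'})\operatorname{grad}\psi_j+O(v_k^2).$$

Linear independence and (3.2) give

$$S_j+\pi_j\psi_{j'}=O(v_k^{3/2})\qquad\text{for every }j. \tag{5.3}$$

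Hence $S_j=o(v_k)$, and all residuals of type (b) are $o(v_k)$. Along a subsequence, there are therefore $\kappa>0$ and a pair, say $\{1,2\}$, with $\pi_1=\psi_1\psi_2$ and $|\pi_1|\ge\kappa v_k$.

Since $\psi_1,\psi_2\to0$, both $|\psi_1|/v_k$ and $|\psi_2|/v_k$ tend to infinity. Each constraint of type (b) attached to $\psi_1$ or $\psi_2$ thus has $|c_i|>v_k$. It must be a satisfied inequality outside $I_{\alpha_k}(q_k)$. In particular, $S_1=S_2=0$, and (5.3) gives $\psi_1,\psi_2=O(\sqrt{v_k})$.

We can therefore choose a bounded sequence $\xi_k\in T_{q_k}\mathbb M$ with

$$\langle\operatorname{grad}\psi_1,\xi_k\rangle=\frac{\psi_1}{\sqrt{v_k}},\qquad\langle\operatorname{grad}\psi_2,\xi_k\rangle=-\frac{\psi_2}{\sqrt{v_k}},\qquad\langle\operatorname{grad}\psi_j,\xi_k\rangle=0\quad(j>2).$$

Every constraint of type (a) has zero derivative along $\xi_k$. A constraint of type (b) in $I_{\alpha_k}(q_k)$ is attached to some $\psi_j=O(v_k)$ with $j>2$, so its derivative along $\xi_k$ is $O(v_k)$. Moreover, $\operatorname{Hess}(\psi_j\psi_{j'})[\xi_k]$ equals $-2\pi_1/v_k+o(1)$ for the pair $\{1,2\}$, and it is $o(1)$ for the other pairs. Consequently,

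$$B_{\alpha_k}(q_k)[\xi_k]=-\frac{2\pi_1^2}{v_k}+o(v_k)\le-\kappa^2v_k,$$

which contradicts (3.2). ∎

Suppose now that the penalized constraints consist of ordinary constraints and of blocks of the following kinds:

- complementarity: $a_j\ge0$, $b_j\ge0$, and either $a_jb_j\le0$ or $a_jb_j=0$;
- switching: $a_jb_j=0$;
- vanishing: $a_j\ge0$ and $a_jb_j\le0$.

The usual linear independence condition at $p$ asks that the active ordinary constraints, together with those $a_j$ and $b_j$ that vanish at $p$, have linearly independent Riemannian gradients. Taking these functions as the $\psi_j$ and combining Theorems 4.1 and 5.3, we obtain the following.

**Corollary 5.1.** *Assume (H1) and (H2), let all $a_j$ and $b_j$ be of class $C^2$, and let $f$ be bounded below on $\mathbb M$. Then every feasible limit point of Algorithm 4.2 that satisfies this linear independence condition is a KKT point.*

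The gradient of $a_jb_j$ is zero wherever $a_j=b_j=0$. For complementarity constraints, such a limit point is therefore strongly stationary. No strict complementarity or boundedness of the multipliers is assumed, and the algorithm is not told which constraints form the blocks.

## 6. Conclusions

For $C^2$ problems whose objective is bounded below on the manifold, the constant rank hypotheses of [5] can be replaced by lower-SOL, provided that the subproblem step includes local restarts. The resulting theorem covers degenerate constraints for which the unrestricted first-order method can converge to points that are not KKT points. Its exponent is sharp, and a second-order stopping test alone does not give the same conclusion.

We do not claim that lower-SOL is necessary for the success of Algorithm 4.2, or that it follows from the condition of [7]. As in [5], feasibility of the limit point is a hypothesis. The practical cost of the restarts has not been tested, and it would be useful to know whether fewer scales per iteration suffice.
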